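# Quantum Sampling with Classical Mini-Batches: Optimal Speedups for Non-Logconcave Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum sampling from $\pi\propto e^{-\beta f}$ on $\mathbb R^d$, where $f=\frac1N\sum_k f_k$ is nonconvex. Component gradients can be queried at a superposition of points, but the data index must be classical. In this model, earlier algorithms either read all $N$ components at every step or lost the quadratic speedup of quantum walks. We show that the speedup survives mini-batching, and we determine its price. Let $\kappa$ be the product of the smoothness and Poincaré constants. From a warm start, $\tilde O(N+N^{3/4}d^{1/4}\sqrt\kappa)$ component gradients suffice, with polylogarithmic dependence on the precision. Conversely, $\tilde\Omega(N+N^{3/4}\sqrt\kappa)$ are necessary already in logarithmic dimension. If $V$ is the product of the gradient variance and the Poincaré constant, the cost of the noise at constant precision is $\tilde\Theta(\min\{V,\sqrt{NV}\})$, with no polynomial dependence on the dimension. The algorithms keep a gradient snapshot in superposition and correct it with a fixed hierarchy of mini-batches, in which large batches are used rarely. Annealing extends them to cold starts and partition functions.

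## 1 Introduction

Gibbs distributions that come from data usually have a potential that is an average of many losses. Classical samplers cope with this by estimating each gradient from a small random batch. Quantum walks offer a different saving: they replace the relaxation time of a Markov chain by its square root [28, 6]. Can one have both savings at once?

Ozgul, Li, Mahdavi and Wang [24] took up this question. Each step of their quantum walk uses a classically drawn mini-batch, so the data set is never addressed in superposition. The random errors of the steps accumulate, however, and force a very small step size. Their full-gradient algorithms scale as $\rho^{-1}$ in the Cheeger constant $\rho$. Their mini-batch algorithm scales as $\rho^{-2}$, as classical conductance bounds do, and as $\epsilon^{-2}$ in the precision. This loss might seem unavoidable, since classical randomness in an oracle can destroy a quadratic speedup [27].

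We show that it is avoidable. Our algorithm draws batches of geometrically increasing sizes and keeps them fixed during a quantum evolution. The gradient becomes a telescoping sum in which the term with batch size $B$ has norm about $B^{-1/2}$. That term is needed only at rate $B^{-1/2}$, so it costs $\sqrt B$ queries per unit time. The last term cancels the remaining noise. We also prove that the resulting dependence on $N$ and on the relaxation time is optimal.

**Problem formulation.** Let $f=\frac1N\sum_{k=1}^Nf_k$ with $f_k\in C^1(\mathbb R^d)$. We absorb $\beta$ into $f$, so that $\pi\propto e^{-f}$. For general $\beta$, multiply the constants $L,\sigma,m,b$ below by $\beta$. We use one of the first two assumptions, and the third only for cold starts.

**Assumption 1 (Smoothness).** For all $x,y$, $\ \frac1N\sum_k\|\nabla f_k(x)-\nabla f_k(y)\|^2\le L^2\|x-y\|^2$.

This holds if every $f_k$ is $L$-smooth, as assumed in [24].

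**Assumption 2 (Bounded variance).** The function $f$ is $L$-smooth, and $\frac1N\sum_k\|\nabla f_k(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 3 (Dissipativeness).** For some $m>0$ and $b\ge0$, $\ \langle\nabla f(x),x\rangle\ge m\|x\|^2-b$ for all $x$.

**Definition 4.** The distribution $\pi$ has Poincaré constant at most $C$ if $\mathrm{Var}_\pi h\le C\,\mathbb E_\pi\|\nabla h\|^2$ for all smooth $h$. We put
$$\kappa=LC,\qquad V=\sigma^2C,$$
and may assume $\kappa\ge1$. We write $|\pi\rangle$ for the state with amplitudes $\sqrt{\pi(x)}$. A state $|\phi\rangle$ is *warm* if $|\langle\phi|\pi\rangle|\ge1/4$.

By Cheeger's inequality one can take $C=4/\rho^2$. The algorithms are given the constants above.

**Oracle model.** A query is one use of
$$\mathcal O_k|x\rangle|z\rangle=|x\rangle|z+\nabla f_k(x)\rangle,$$
possibly inverted or controlled. The index $k$ is classical. It may depend on random bits and on earlier measurements, but it cannot be in superposition. A mini-batch gradient of size $B$ costs $O(B)$ queries. Unlike the algorithm of [24], ours remember their batches and reuse them, which takes only classical memory.

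Answers are rounded to a fixed grid, and inverse polynomial precision suffices. As in [24], position registers are continuous and we count queries. Operations that do not depend on the data are free.

**Main contributions.** Our first result needs only smoothness.

**Theorem 5 (Smooth components).** *Under Assumption 1, the controlled reflection $2|\pi\rangle\langle\pi|-I$ can be implemented with diamond-norm error $\epsilon$ using*
$$\tilde O\big(N+N^{3/4}d^{1/4}\sqrt\kappa\big)$$
*queries. Given $O(\log(1/\epsilon))$ copies of a warm state, the same bound suffices to prepare $|\pi\rangle$ within trace distance $\epsilon$, and hence to sample from $\pi$ within total variation distance $\epsilon$.*

With a variance bound, the cost of the noise separates from the dimension.

**Theorem 6 (Bounded variance).** *Under Assumption 2, the conclusions of Theorem 5 hold with*
$$\tilde O\big(n+\sqrt{nV}+d^{1/4}\sqrt\kappa\big)\ \text{ queries},\qquad n=\min\{N,V/\epsilon^2\}.$$
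*For constant $\epsilon$ this is $\tilde O(\min\{V,\sqrt{NV}\}+d^{1/4}\sqrt\kappa)$.*

Both theorems are proved in Section 4. The next result, proved in Section 5, applies to all algorithms in the model, even those that output only a classical sample.

**Theorem 7 (Lower bound).** *For all integers $N\ge4$ and $P\ge1$ there is a family of finite sums in dimension $O(\log(NP))$ with these properties:*

- *every $f_k$ is $L$-smooth and $\|\nabla f_k-\nabla f\|\le\sigma$ everywhere, with $L,\sigma=\tilde O(\sqrt N)$;*
- *$C=\tilde O(P^2)$, and one fixed Gaussian state is warm for the whole family;*
- *sampling from every member within total variation distance $1/10$ takes more than $\lfloor N/4\rfloor P$ queries.*

*Consequently, sampling from a warm start requires $\tilde\Omega(N+N^{3/4}\sqrt\kappa)$ queries under Assumption 1. Under Assumption 2 it requires $\tilde\Omega(\min\{V,\sqrt{NV}\})$ queries, for $V$ larger than a constant.*

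Thus Theorem 5 is optimal in logarithmic dimension, and the noise term of Theorem 6 is optimal in every dimension that is at least logarithmic. In particular, the cost of the noise grows like $C$ until $V$ reaches $N$, and like $\sqrt C$ afterwards.

For cold starts, let $C_*$ bound the Poincaré constants of the distributions proportional to $e^{-f(x)-s\|x\|^2/2}$ for $0\le s\le2L$. It is finite under smoothness and dissipativeness [26], but it may exceed $C$.

**Theorem 8 (Cold start and partition function).** *Suppose Assumption 3 holds together with Assumption 1 or 2. Let $Q_*$ be $N+N^{3/4}d^{1/4}\sqrt{LC_*}$ in the first case and $N+\sigma\sqrt{NC_*}+d^{1/4}\sqrt{LC_*}$ in the second. Without a warm state:*

1. *$|\pi\rangle$ can be prepared within trace distance $\epsilon$ using $\tilde O(\sqrt{d+b}\,Q_*)$ queries;*
2. *given $f(0)$, the partition function $\int e^{-f}$ can be estimated to relative error $\epsilon$, with probability at least $3/4$, using $\tilde O((d+b)Q_*/\epsilon)$ queries.*

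**Related work.** Table 1 compares quantum samplers for non-logconcave targets. Leng, Ding, Chen and Lin [16] obtained square-root dependence on $C$ by factoring the Witten Laplacian, and we start from their factorization. Even for $N=1$, Theorem 5 improves their dimension dependence from $d^{1/2}$ to $d^{1/4}$. Ozgul et al. [25] accelerate variance-reduced Langevin algorithms by quantum mean estimation, which needs a superposition over the data. Classically, Zhou and Suzuki [33] prove an $\Omega(\kappa)$ lower bound under a log-Sobolev inequality, even with exact gradients.

| Algorithm | Component gradients | Data index | Start |
|---|---|---|---|
| Quantum MALA [24], also uses values | $\tilde O(N\sqrt d/\rho)$ | classical | warm |
| Stochastic quantum ULA [24] | $\tilde O(d^2/(\rho^2\epsilon^2))$ | classical | warm |
| Witten Laplacian [16] | $\tilde O(N\sqrt{d\kappa})$ | classical | warm |
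| QSVRG-LMC [25] | $\tilde O(\kappa^2(N\sqrt d+N^{1/3}d^{3/2}/\epsilon^2))$ | quantum | cold |
| Theorem 5 | $\tilde O(N+N^{3/4}d^{1/4}\sqrt\kappa)$ | classical | warm |
| Theorem 6 | $\tilde O(N+\sqrt{NV}+d^{1/4}\sqrt\kappa)$ | classical | warm |
| Theorem 7 | $\tilde\Omega(N+N^{3/4}\sqrt\kappa)$ | classical | warm |

*Table 1. A full gradient counts as $N$ queries. The first two rows treat $L$ and the dissipativity constants as fixed. In the fourth row, $\kappa$ is defined with the log-Sobolev constant.*

The rate $N+N^{3/4}\sqrt\kappa$ also governs classical minimization of a *strongly convex* average of nonconvex functions [2, 32]. Here the average itself is nonconvex. Our snapshot is a coherent analogue of SVRG [14], on an extended state space like that of the proximal sampler [15]. The telescoping sum comes from multilevel Monte Carlo [10], which Mohammadipour and Li [21] applied to randomized Hamiltonian simulation. The lower bound combines chain constructions [31] with the classical device of hiding a weak bias in noisy components [1]. Its main new step is a change of measure that remains valid when positions are queried in superposition.

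**Remark 9.** We do not know whether the factor $d^{1/4}$ is necessary. We claim no optimality for Theorem 8, and we do not bound gate counts.

## 2 Preliminaries

**Notation.** The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the problem parameters and $1/\epsilon$. A *block-encoding* of a Hermitian contraction $B$ is a Hermitian unitary $U$ with $\langle0|U|0\rangle=B$. An example is
$$U=\begin{pmatrix}B&\sqrt{I-B^2}\\ \sqrt{I-B^2}&-B\end{pmatrix}.\tag{1}$$

### 2.1 Simulating terms at different rates

**Lemma 10.** *Let $H=H_0+\sum_{l=1}^p\alpha_lB_l$ with $\alpha_l>0$, where $U_l$ block-encodes $B_l$. Let $H_0$ be self-adjoint, possibly unbounded, and let controlled evolution under $H_0$ be free. Put $\alpha=\sum_l\alpha_l$. There is a circuit that maps $|\psi\rangle|0\rangle$ to within $\epsilon$ of $e^{-iH}|\psi\rangle|0\rangle$ for every unit vector $\psi$. It makes $O(R^2(1+\alpha_l))$ controlled calls to each $U_l$, in a fixed order, where $R=O(p+\log((2+\alpha)/\epsilon))$.*

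Results of this kind are due to Low [17], with overhead exponential in $p$, and to Belovs, Jeffery and Yolcu [3] and Low [18], who also assigns a delay to each oracle. We need an unbounded $H_0$, so Appendix A gives a proof in the interaction picture [19].

### 2.2 The hybrid argument

**Lemma 11 ([4]).** *Consider two runs of a purified $Q$-query algorithm on jointly random oracles. Suppose the two oracles used at query $t$ agree at all points outside a random set $S_t$. Let $w_t$ be the probability that measuring the position register of query $t$ in the first run gives a point of $S_t$. Then the root mean square distance between the final states is at most $2\sum_t\sqrt{w_t}$.*

This follows by changing one query at a time and applying the triangle inequality.

## 3 Annealing Schedule

In this section $f$ is $L$-smooth and dissipative, and $D=d+b$. Let $Z(s)=\int e^{-f(x)-s\|x\|^2/2}\,dx$. Fix $0<\delta\le1/8$, and define $s_0>\dots>s_K=0$ by
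$$m+s_i=m(1+1/D)^{K-i},$$
where $K=\tilde O(D)$ is the least integer for which $s_0\ge LD^2/\delta^2$. Let $\mu_i\propto e^{-f(x)-s_i\|x\|^2/2}$, so that $\mu_K=\pi$. The next lemma adapts the convexity argument of [29, 11].

**Lemma 12.**

1. *The state of $\mathcal N(0,I/s_0)$ is within $O(\sqrt\delta)$ of $|\mu_0\rangle$, and $Z(s_0)=(1+O(\delta))\,e^{-f(0)}\int e^{-s_0\|x\|^2/2}dx$.*
2. *There are checkpoints $0=i_0<\dots<i_M=K$, with $M=\tilde O(\sqrt D)$, such that $\langle\mu_i|\mu_j\rangle^2\ge1/e$ whenever $i_h\le i\le j\le i_{h+1}$.*

*Proof.* Dissipativeness at $x=-\nabla f(0)/(2L)$ gives $\|\nabla f(0)\|^2\le4Lb$. For $x=\xi/\sqrt{s_0}$, smoothness then gives $|f(x)-f(0)|\le2\delta(1+\|\xi\|^2/d)$. Hence $\mathbb E|e^{f(0)-f(x)}-1|=O(\delta)$ for standard Gaussian $\xi$, which proves part 1.

Let $\mathcal E(s)=-(\log Z)'(s)$ be the mean of $\|x\|^2/2$. It is positive and decreasing. Integration by parts gives $\mathbb E\langle\nabla f(x)+sx,x\rangle=d$, so $\mathcal E(s)\le D/(2(m+s))$. For $i<j$ and $\bar s=(s_i+s_j)/2$,
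$$-\log\langle\mu_i|\mu_j\rangle^2=\log\frac{Z(s_i)Z(s_j)}{Z(\bar s)^2}\le\Gamma(i,j):=\tfrac12(s_i-s_j)\big(\mathcal E(s_j)-\mathcal E(s_i)\big).$$
The quantity $\Gamma$ is monotone under inclusion of intervals, and $\Gamma(i,i+1)\le1/4$.

Split the grid into $\tilde O(1)$ blocks of at most $\lceil D\rceil$ steps. In a block, $m+s$ stays in some range $[u,4u]$. So $s$ varies by at most $3u$, and $\mathcal E$ by at most $D/(2u)$. Cut the block greedily into maximal intervals with $\Gamma\le1$.

Every interval but the last, extended by one step, has $|\Delta s|\,|\Delta\mathcal E|>2$. Each step lies in at most two extended intervals. By Cauchy–Schwarz, $\sum\sqrt{|\Delta s|\,|\Delta\mathcal E|}\le\sqrt{6D}$. The block therefore has at most $\sqrt{3D}+1$ intervals. ∎

The algorithm does not need to know the checkpoints.

**Lemma 13.** *Starting from $|\mu_0\rangle$, any $|\mu_j\rangle$ can be prepared with an expected $\tilde O(\sqrt D)$ measurements of the projectors $|\mu_i\rangle\langle\mu_i|$.*

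*Proof.* To attempt a jump from $i$ to $i'$, measure the projectors for $i',i,i',i,\dots$ until one accepts, as in [20]. Let $p=\langle\mu_i|\mu_{i'}\rangle^2$. The first measurement accepts with probability $p$, and each later one with probability $1-p$. So an attempt uses at most two measurements on average. It ends in $|\mu_{i'}\rangle$ with probability at least $p$, and otherwise in $|\mu_i\rangle$.

In one round, attempt the jumps whose lengths are powers of two and that do not pass $j$. Try the longest first, and stop at the first success. By Lemma 12, with probability at least $1/e$ the round covers more than half the distance to the next checkpoint, or to $j$ if that is nearer. The expected number of measurements is thus $O(M\log^2(2K))$. ∎

## 4 Quantum Algorithms for Sampling

### 4.1 A snapshot in superposition

Variance reduction compares the gradient at $x$ with a stored gradient at a nearby point $y$. We cannot measure $x$ in order to choose $y$. Instead we make $y$ a second quantum coordinate.

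Fix $a>0$. Let $\chi(u)\propto\prod_i\cos(u_i/(2a))$ on the open cube around the origin where all factors are positive, normalized in $L^2$. Let $\Omega$ be the set of pairs $(x,y)$ with $x-y$ in this cube. On $\Omega$ we have $\|x-y\|\le4a\sqrt d$. The extended target state is
$$\Psi(x,y)=\sqrt{\pi(x)}\,\chi(x-y).$$
Let $\Pi$ project $\psi(x,\cdot)$ onto $\chi(x-\cdot)$ for each $x$. Define $A=(A_1,A_2)$ on $L^2(\Omega)$ by
$$A_1\psi=\nabla_x\psi+\tfrac12\big(\nabla f(x)-(\nabla\log\chi^2)(x-y)\big)\psi,\qquad A_2=\tfrac1a(I-\Pi).$$
The domain consists of all $\psi$ for which the distribution $A_1\psi$ lies in $L^2$, so $A$ is closed and densely defined. The operator $A_1$ moves $x$ with the snapshot fixed. The operator $A_2$ refreshes the snapshot at rate $1/a$.

The next lemma, proved in Appendix B, shows that this slow refreshment preserves the gap.

**Lemma 14.** *We have $A\Psi=0$, and $\|A\psi\|^2\ge\|\psi\|^2/(a^2+2C)$ for every $\psi\perp\Psi$ in the domain of $A$.*

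Consider the self-adjoint operator $H=\begin{pmatrix}0&A^\dagger\\A&0\end{pmatrix}$ on $L^2(\Omega)\otimes\mathbb C^{d+2}$, with basis $|0\rangle,\dots,|d+1\rangle$ in the second factor. Let $g(y)$ be a stored estimate of $\nabla f(y)$, and put $r(x,y)=\nabla f(x)-g(y)$. When $r$ is bounded,
$$H=H_0+\tfrac1a\mathcal R+\mathcal M(r),\tag{2}$$
where
$$\mathcal R=(I-\Pi)\otimes\big(|d{+}1\rangle\langle0|+|0\rangle\langle d{+}1|\big),\qquad \mathcal M(r)=\tfrac12\sum_{i=1}^dr_i\big(|i\rangle\langle0|+|0\rangle\langle i|\big).$$
Here $H_0$ is built from $A_1$ alone, with $g(y)$ in place of $\nabla f(x)$.

We keep $g(y)$ in a register next to $y$. The operator $H_0$ does not change $y$, and it depends on the data only through this register. Its evolution therefore uses no queries. To block-encode $\mathcal R$, we erase $g(y)$, apply (1), and compute $g(y)$ again.

### 4.2 Multilevel mini-batch gradients

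The *median* of $q$ vectors is the one among them that is the center of the smallest ball containing more than half of them [23, 12]. Ties are broken by a fixed rule. Suppose more than half of the vectors are within distance $\eta$ of some point. Then the smallest ball has radius at most $2\eta$ and contains one of those vectors, so the median is within $3\eta$ of the point.

Now take $q$ independent batch means, each of $B$ samples drawn with replacement from a population with variance at most $v^2$. Chebyshev's and Hoeffding's inequalities give
$$\Pr\big[\|\text{median}-\text{population mean}\|>6v/\sqrt B\big]\le e^{-q/8}.\tag{3}$$

We write $r=\frac1N\sum_kr_k$ in one of two ways.

| | Assumption 1 | Assumption 2 |
|---|---|---|
| $g(y)$ | $\nabla f(y)$ | median of $\nabla f_k(y)$ over $q$ random indices |
| cost $c_g$ of computing $g$ | $O(N)$ | $O(q)$ |
| $r_k(x,y)$ | $\nabla f_k(x)-\nabla f_k(y)$ | $\nabla f_k(x)-g(y)$ |
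| $v$ | $4La\sqrt d$ | $\sigma$ |
| $\varrho$ | $4La\sqrt d$ | $4La\sqrt d+6\sigma$ |

In both cases the following hold at each fixed point of $\Omega$. The vectors $r_k$ have variance at most $v^2$ over $k$. We have $\|r\|\le\varrho$ except with probability $e^{-q/8}$, and always $\|r\|\le\varrho+v\sqrt N$.

Choose an integer $1\le n\le N$, and let $J=\lceil\log_2n\rceil$. For $0\le l\le J$, draw $q$ batches of size $2^l$, and let $\hat r_l(x,y)$ be the median of their means of $r_k(x,y)$. If $2^l\ge N$, use the exact mean $\hat r_l=r$ instead. The same batches are used at every point $(x,y)$.

Let $\mathrm{clip}_c$ be the projection onto the ball of radius $c$ about the origin. Define
$$\delta_0=\mathrm{clip}_{\varrho+6v}(\hat r_0),\qquad\delta_l=\mathrm{clip}_{15v2^{-l/2}}(\hat r_l-\hat r_{l-1}),\qquad\hat r=\sum_{l=0}^J\delta_l.$$
We block-encode $\mathcal M(\delta_l)$, divided by its clipping radius, by computing $\delta_l$, applying (1) and uncomputing. This takes $O(q2^l)$ queries with classical indices.

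**Lemma 15.** *At every point of $\Omega$,*
$$\big(\mathbb E\|\hat r-r\|^2\big)^{1/2}\le\eta:=\frac{6v}{\sqrt n}\,\mathbf 1_{n<N}+O\big((\varrho+v\sqrt N)\sqrt{J+2}\,e^{-q/16}\big).$$

*Proof.* By (3), except with probability $(J+2)e^{-q/8}$, we have $\|r\|\le\varrho$ and $\|\hat r_l-r\|\le6v2^{-l/2}$ for all $l$. No clipping then occurs, because $6(1+\sqrt2)<15$. So $\hat r=\hat r_J$, which equals $r$ if $n=N$. On the exceptional event, $\|\hat r\|+\|r\|=O(\varrho+v\sqrt N)$. ∎

A given set of batches may be wrong at some points. This does no harm, because we only need to control the error along the ideal evolution, which does not depend on the batches.

### 4.3 Implementing the reflection

**Lemma 16.** *Let $a^2\le C$. For a suitable $t=O(\sqrt C\log(1/\epsilon))$, the controlled reflection about $|\pi\rangle$ can be implemented with error $O(\epsilon+t\eta)$ using*
$$\tilde O\Big(c_g(1+t/a)+q\big(n+t\varrho+tv\sqrt n\big)\Big)\tag{4}$$
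*queries.*

*Proof.* We first describe an ideal circuit. Let $\Delta=(3C)^{-1/2}$ and $t=2\log(1/\epsilon)/\Delta$. Let $|\gamma\rangle$ be the state of a clock $\tau\sim\mathcal N(0,t/\Delta)$ conditioned on $|\tau|\le t$. Then $|\mathbb Ee^{-i\tau E}|=O(\epsilon)$ whenever $|E|\ge\Delta$. Put $W=\exp(-i\,\tau\otimes H)$.

The vector $|\gamma\rangle|\Psi\rangle|0\rangle$ is fixed by $W$. For $\psi\perp\Psi$, Lemma 14 shows that the spectral measure of $H$ in $|\psi\rangle|0\rangle$ is supported on $|E|\ge\Delta$. Hence $W^\dagger(2|\gamma\rangle\langle\gamma|-I)W$ reflects about $\Psi$ with error $O(\epsilon)$ and restores the ancillas. Conjugating by the map $\phi(x)\mapsto\phi(x)\chi(x-y)$ gives the reflection about $|\pi\rangle$. For the controlled version, control the middle reflection.

To implement $W$, draw the batches and replace $r$ by $\hat r$ in (2). Call the resulting unitary $\hat W$. Fix a unit vector $\psi$, possibly entangled with a reference system, and let $\psi_s=e^{-is\tau\otimes H}\psi$. The splitting (2) may be random, but $H$ and $\psi_s$ are not. Duhamel's formula, Fubini's theorem and Lemma 15 give
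$$\mathbb E\|(\hat W-W)\psi\|\le t\int_0^1\big(\mathbb E\|\mathcal M(\hat r-r)\psi_s\|^2\big)^{1/2}ds\le t\eta.$$

Now compute $g(y)$, implement $\hat W$ by Lemma 10, and erase $g(y)$. The free part of the Hamiltonian is $\tau\otimes H_0$. The other $J+2$ terms are:

- the refreshment, with weight $t/a$ and cost $O(c_g)$;
- level $0$, with weight $t(\varrho+6v)$ and cost $O(q)$;
- each level $l\ge1$, with weight $15tv2^{-l/2}$ and cost $O(q2^l)$.

Summing $(1+\text{weight})\times\text{cost}$ gives (4). We implement $W^\dagger$ in the same way with independent batches.

Finally, suppose the oracle answers have rounding error at most $\eta'$. This increases $v$ and $\varrho$ by $O(\eta')$, and changes $H$ by a deterministic operator of norm at most $\eta'$. Taking $\eta'=\epsilon/t$ preserves both bounds. ∎

*Proof of Theorem 5.* Take $n=N$, and $q=\tilde O(1)$ large enough that $t\eta\le\epsilon$. Then (4) becomes
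$$\tilde O\big(N+\sqrt C\,(N/a+La\sqrt{dN})\big).$$
The choice $a^2=\min\{C,\sqrt N/(L\sqrt d)\}$ gives the stated bound.

A controlled reflection measures the projector $|\pi\rangle\langle\pi|$. On a warm state this measurement accepts with probability at least $1/16$ and leaves $|\pi\rangle$. Repeat on $O(\log(1/\epsilon))$ copies, and rescale $\epsilon$. ∎

*Proof of Theorem 6.* Take $n=\min\{N,1+\lceil36\sigma^2t^2/\epsilon^2\rceil\}$ and $q=\tilde O(1)$, so that $t\eta=O(\epsilon)$. Then (4) becomes
$$\tilde O\big(n+\sqrt{nV}+\sqrt C\,(1/a+La\sqrt d)\big).$$
Choose $a^2=\min\{C,1/(L\sqrt d)\}$ and conclude as before. ∎

*Proof of Theorem 8, part 1.* Adding $s\|x\|^2/2$ to every $f_k$ replaces $L$ by $L+s$ and leaves $\sigma$ unchanged. For $s\le2L$ the Poincaré constant is at most $C_*$. For $s>2L$ it is at most $1/(s-L)$, by strong convexity. So in all cases $\kappa\le3LC_*$ and $V\le\sigma^2C_*$, and each measurement in Lemma 13 costs $\tilde O(Q_*)$ queries at inverse polynomial error.

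Start from the Gaussian state of Lemma 12, with inverse polynomial $\delta$. Stop each run after twice the bound on its expected length, and restart up to $O(\log(1/\epsilon))$ times. ∎

## 5 Lower Bound for Classical Mini-Batches

The hard distribution lies mostly in a long thin tube that turns according to hidden bits. Each component $f_k$ contains all possible turns, with random coefficients. The false turns cancel in the average, and the true turn has a bias that is hard to detect from $N/4$ components.

### 5.1 The hard instances

Let $\ell=\lceil c\log(NP)\rceil$ for a large constant $c$, and let $T=8\ell P$. Points are $x=(s,z)\in\mathbb R\times\mathbb R^\ell$. Draw uniform bits $b_1,\dots,b_T\in\{\pm1\}$, and set $b_j=1$ for $j\le0$. Let $c_j\in\{\pm1\}^\ell$ hold the last $\ell$ bits: its coordinate $i\bmod\ell$ is $b_i$, for $j-\ell<i\le j$.

Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. The center of the tube is
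$$c(s)=c_{j-1}+\theta(s-j+1)(c_j-c_{j-1}),\qquad s\in[j-1,j],\tag{5}$$
extended as a constant outside $[0,T]$. Its width is $\tau(s)=\frac12-(\frac12-\frac1{10\ell})\theta(s+1)$.

Fix a smooth $\Phi$ with $\max\{0,u\}\le\Phi(u)\le\log(1+e^u)$, and with $\Phi(u)=\max\{0,u\}$ for $|u|\ge1$. Define
$$u_c(s,z)=12\ell-\ell\log\tau(s)+\frac{\|z\|^2}2-\frac{\|z-c(s)\|^2}{2\tau(s)^2},\qquad f=\frac{s^2}{2T^2}+\frac{\|z\|^2}2-\Phi(u_c).$$

To split $f$ into components, use the partition of unity
$$\omega_0=1-\theta(s+\tfrac12),\qquad\omega_j=\theta(s-j+\tfrac32)-\theta(s-j+\tfrac12)\ \ (0<j<T),\qquad\omega_T=\theta(s-T+\tfrac32).$$
An *edge* $e$ at stage $j\in\{1,\dots,T\}$ is a possible value of $(b_{j-\ell},\dots,b_j)$. It defines a curve $c^e$ by formula (5), taken for all $s$, and a bump $w_e=\omega_j\Phi(u_{c^e})$. The *true* edge at stage $j$ is the one given by the actual bits. For this edge, $c^e=c$ on the support of $\omega_j$.

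A *decoy vector* has law $\mathcal N(0,I-\mathbf 1\mathbf 1^\top/N)$ in $\mathbb R^N$, so its entries sum to zero. A *biased vector* is a decoy vector plus $\mathbf 1/\sqrt N$. Independently, give each true edge a biased vector $\xi_e$ and each other edge a decoy vector $\xi_e$. Put
$$f_k=f_0-\sqrt N\sum_e\xi_{e,k}\,w_e,\qquad f_0=\frac{s^2}{2T^2}+\frac{\|z\|^2}2-\omega_0\Phi(u_c).$$
The function $f_0$ does not depend on the bits, and $\frac1N\sum_kf_k=f$ exactly. The following lemma is proved in Appendix C.

**Lemma 17.**

1. *If $(s,z)$ is in the support of $w_e$ for an edge $e$ at stage $j$, then the signs of $z$ determine the bits $b_{j-\ell+1},\dots,b_{j-1}$ of $e$.*
2. *With probability at least $0.99$, every $f_k$ is $L$-smooth and $\|\nabla f_k-\nabla f\|\le\sigma$, with $L,\sigma=\sqrt N\,\ell^{O(1)}$.*
3. *The Poincaré constant is $O(\ell^3T^2)$, and the state of $\mathcal N(0,T^2)\otimes\mathcal N(c_0,I/4)$ is warm.*
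4. *The set $F=\{s\ge T/2,\ \|z-c(s)\|<1\}$ has $\pi(F)\ge0.15$.*

### 5.2 Limited progress in each phase

Let $n=\lfloor N/4\rfloor$. Divide a run with $Q=nP$ queries into $P$ phases of $n$ queries each.

We generate the instance by first giving every edge a decoy vector, and then overwriting the true edges with independent biased vectors. Let $\mathcal O[j]$ be the oracle in which only stages up to $j$ have been overwritten. The real oracle is $\mathcal O[T]$. The *hybrid run* uses $\mathcal O[2\ell i]$ in phase $i$.

Say that a point *hits beyond $j$* if it lies in the support of the bump of a true edge at a stage greater than $j$. Each point meets at most two stages. By Lemma 17(1),
$$x\text{ independent of }(b_h)_{h>j}\quad\Longrightarrow\quad\Pr[x\text{ hits beyond }j+\ell]\le\zeta:=4\cdot2^{-\ell}.\tag{6}$$

**Lemma 18.** *In the hybrid run, measure the position register of any one query in phase $i$. The result hits beyond $2\ell i$ with probability at most $2^{\ell/4}(2Q+1)\sqrt\zeta$.*

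*Proof.* Let $j=2\ell i-\ell$, and let $S$ be the set of true edges at stages $j+1,\dots,j+\ell$. We compare three experiments. All follow the hybrid run before phase $i$, and all stop at the measured query. Let $p_1,p_2,p_3$ be their probabilities of hitting beyond $j+\ell$.

*Experiment 1* uses $\mathcal O[j]$ in phase $i$. The run is independent of the bits after $j$, so $p_1\le\zeta$ by (6).

*Experiment 2* also uses $\mathcal O[j]$ in phase $i$, but with fresh decoy vectors on $S$. The old and fresh vectors have the same law, so we may exchange them. This experiment is therefore distributed as Experiment 1 with the vectors on $S$ changed in the *earlier* phases instead. In Experiment 1, those phases are independent of the bits after $j-\ell$. By (6), each of their queries hits beyond $j$ with probability at most $\zeta$. Lemma 11 gives $\sqrt{p_2}\le(2Q+1)\sqrt\zeta$.

*Experiment 3* puts fresh biased vectors on $S$ in phase $i$. This is the hybrid run.

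In Experiments 2 and 3 the fresh vectors form an $\ell\times N$ array with exchangeable columns. The array is independent of everything else and is read only in phase $i$. Since indices are classical, that phase reads at most $n$ columns. By exchangeability, the outcome has the same law if the $h$-th distinct index chosen in the phase is given column $h$. So the two experiments apply the same randomized map to the first $n$ columns of their arrays.

In each row, these $n$ entries are Gaussian with covariance $\Sigma=I_n-\mathbf 1\mathbf 1^\top/N$. Their mean is $0$ in Experiment 2 and $\mathbf 1/\sqrt N$ in Experiment 3. The likelihood ratio therefore has second moment
$$\exp\big(\ell\,\mathbf 1^\top\Sigma^{-1}\mathbf 1/N\big)=\exp\Big(\frac{\ell n}{N-n}\Big)\le e^{\ell/3}\le2^{\ell/2}.$$
By Cauchy–Schwarz, $p_3\le2^{\ell/4}\sqrt{p_2}$. ∎

*Proof of Theorem 7.* In phase $i$, the real and hybrid oracles differ only at points that hit beyond $2\ell i$. By Lemmas 11 and 18, the final states have root mean square distance $O(Q^{3/2}2^{-\ell/8})$.

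The hybrid output is independent of the bits after $2\ell P=T/4$. To lie in $F$ it must match $\ell-1$ of those bits, which has probability at most $2^{1-\ell}$. For a large enough constant in $\ell$, the real output therefore lies in $F$ with probability at most $0.01$.

Take as the family all instances that satisfy Lemma 17(2). A sampler with error $1/10$ on this family outputs a point of $F$ with probability at least $0.99\cdot0.05$. So it must make more than $Q$ queries.

For this family, $N^{3/4}\sqrt\kappa$ and $\sqrt{NV}$ are both $\tilde O(NP)$. Varying $P$ gives the stated consequences when $\kappa\ge\sqrt N$ or $V\ge N$ respectively, up to logarithmic factors.

For smaller $V$, apply the construction with $P=1$ and $N'=\tilde\Theta(V)$ components. Repeat each component $\lfloor N/N'\rfloor$ times, pad with $f_0$, and rescale the bumps by a factor at most $2$ to restore the average. This gives the bound $\tilde\Omega(V)$.

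For smaller $\kappa$ it suffices to prove $\Omega(N)$. On $\mathbb R$, take $f_k=x^2/2$, and add $\pm Nx$ to one uniformly random component. Then $\kappa=1$ and the standard Gaussian state is warm. The two targets have total variation distance greater than $0.68$. The outputs for the two signs differ only if the special index is queried, which has probability at most $Q/N$. ∎

## 6 Partition Function Estimation

We use Montanaro's mean estimator [22] in the following form. Let $Y\ge0$ be a known function with $\mathbb E_\mu Y^2=O((\mathbb E_\mu Y)^2)$. Then $\mathbb E_\mu Y$ can be estimated to relative error $\epsilon'$, with inverse polynomial failure probability, from $\tilde O(1)$ copies of $|\mu\rangle$ and $\tilde O(1/\epsilon')$ controlled reflections about $|\mu\rangle$.

*Proof of Theorem 8, part 2.* We first find a short schedule. By Lemma 13, an overlap $\langle\mu_i|\mu_j\rangle^2$ can be estimated within $0.1$, with high probability, using $\tilde O(\sqrt D)$ reflections. Accept the pair $(i,j)$ if the estimate is at least $1/4$.

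From the current index $i$, binary search finds an accepted $j$ such that $j=K$ or $j+1$ is rejected. Its squared overlap is at least $0.15$. By Lemma 12, $j$ is at or beyond the next checkpoint. We thus obtain a schedule with at most $M=\tilde O(\sqrt D)$ links, using $\tilde O(D)$ reflections.

For a link $(i,j)$, put $Y=\exp((s_i-s_j)\|x\|^2/4)$. As in the paired product estimator [13],
$$\frac{Z(s_j)}{Z(s_i)}=\frac{\mathbb E_{\mu_i}Y}{\mathbb E_{\mu_j}Y^{-1}},\qquad\frac{\mathbb E_{\mu_i}Y^2}{(\mathbb E_{\mu_i}Y)^2}=\frac{\mathbb E_{\mu_j}Y^{-2}}{(\mathbb E_{\mu_j}Y^{-1})^2}=\frac1{\langle\mu_i|\mu_j\rangle^2}\le7.$$
Estimate each mean to relative error $O(\epsilon/M)$, and multiply the ratios by the value of $Z(s_0)$ from Lemma 12. This uses $\tilde O(M^2/\epsilon)=\tilde O(D/\epsilon)$ reflections, each of cost $\tilde O(Q_*)$. ∎

## A Proof of the simulation lemma

*Proof of Lemma 10.* We first build a program that chooses $l$ in superposition, and then run it on a fixed timetable. Let $T=\lceil2\alpha\rceil$ and $R\ge p+1$.

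**The program.** Expand $e^{-iH/T}$ in its Dyson series around $H_0$, and truncate at order $R$. The error is $O(2^{-R})$. A term has a label $\lambda=(l_1,\dots,l_r;s_1,\dots,s_r)$ with $0\le s_1\le\dots\le s_r\le1/T$. Give it the weight $\frac12\prod_i\alpha_{l_i}\,ds_i$. The total weight is at most $e^{1/2}/2<1$. Assign the remaining weight to a dummy label whose unitary flips a flag qubit, and so has zero block.

Let $G$ prepare the label, apply the corresponding free evolutions, phase and calls, and unprepare the label. Each call has its own ancilla. If $\Pi_0$ projects all ancillas onto zero, then $X=\Pi_0G\Pi_0=\frac12e^{-iH/T}+O(2^{-R})$. Oblivious amplitude amplification [5] gives
$$F:=-\Pi_0G(I-2\Pi_0)G^\dagger(I-2\Pi_0)G\Pi_0=3X-4XX^\dagger X=e^{-iH/T}+O(2^{-R}).\tag{7}$$
Run this segment $T$ times. After each one, increment a failure counter if the ancillas are nonzero. The block in which this counter is zero equals $F^T$.

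Pad every $G$ and $G^\dagger$ to $R$ slots with idle requests $l=0$. The program is then a sequence of $3RT$ slots separated by free unitaries. In each slot, a request register specifies which $U_l$ to apply.

**Delays.** Put $K_0=1$ and $K_l=\lceil T/(1+\alpha_l)\rceil\le T$. The delay of a sequence of requests is the sum of their $K_l$. Write $F^T=\sum_hF_h$, where $F_h$ collects the sequences with delay $h$. Then $\sum_hF_hz^h=F(z)^T$, where $F(z)$ is obtained from (7) by multiplying each request $l$ by $z^{K_l}$. For $|z|=1$ these factors are phases, so $\|F(z)\|\le1$.

Let $Y\le RT$ be the delay of a random label. The expected number of occurrences of $l\ge1$ in a label is at most $\alpha_l/T$. Hence
$$\mathbb EY\le R+\sum_l\alpha_lK_l/T\le R+p+1\le2R.$$

Expanding the two reflections in (7) gives four terms, with coefficients of absolute values $1,2,2,4$. Each has the form $\mathbb E[z^{Y_1+Y_2+Y_3}X']$. Here $X'$ is a contraction, and each $Y_i$ has the law of $Y$, though they need not be independent. Put $\vartheta=1/(3RT)$. For $|z|=e^\vartheta$, Hölder's inequality gives
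$$\|F(z)-F(z/|z|)\|\le9\big(\mathbb Ee^{3\vartheta Y}-1\big)\le54\,\vartheta\,\mathbb EY\le36/T.$$
So $\|F(z)^T\|\le e^{36}$ on this circle, and Cauchy's estimate gives $\|F_h\|\le e^{36-\vartheta h}$. With $M=R^2T$,
$$\sum_{h>3M}\|F_h\|\le3RT\,e^{36-R}.\tag{8}$$

**The timetable.** Add idle slots before and after the program, a slot counter, and an age register initialized to zero. At tick $j=1,\dots,4M$, perform three unitary steps:

1. For each $l\ge1$ such that $K_l$ divides $j$, apply $U_l$ controlled on the request being $l$.
2. Increment the age modulo $K_l$, where $l$ is the current request.
3. If the age is zero, apply the free unitary that follows the current slot, and advance the slot counter.

A branch with request $l$ stays in its slot for exactly $K_l$ consecutive ticks. It therefore receives $U_l$ exactly once.

Start in the uniform superposition of being $i\in\{1,\dots,4M\}$ slots before the program. A branch with delay $h$ finishes the program with $4M-i-h$ ticks to spare, if that number is nonnegative. Project the final slot counter onto the uniform superposition of $0,\dots,M-1$ spare ticks, and all other ancillas onto zero.

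For $h\le3M$, exactly $M$ values of $i$ contribute, so $F_h$ has coefficient $M/\sqrt{4M\cdot M}=1/2$. For larger $h$ the coefficient lies in $[0,1/2]$. By (7) and (8), the resulting block is $\frac12e^{-iH}+O(RT2^{-R})$.

One more round of oblivious amplitude amplification removes the factor $1/2$. The full output vector then has error $O(\sqrt{RT2^{-R}})$, which is at most $\epsilon$ for the stated $R$. The number of calls to $U_l$ is at most $12M/K_l=O(R^2(1+\alpha_l))$. ∎

## B Proof of the gap lemma

*Proof of Lemma 14.* We use a two-scale decomposition in the spirit of [8]. Write $\psi=h\Psi$, take expectations under $\Psi^2$, and let $\bar h(x)=\mathbb E[h\mid x]$. Then $A_1\psi=\Psi\nabla_xh$ and $\Pi\psi=\bar h\Psi$. Thus $A\Psi=0$, and
$$\|A\psi\|^2=\mathbb E\|\nabla_xh\|^2+a^{-2}\,\mathbb E\,\mathrm{Var}(h\mid x).$$

Let $S=(\nabla\log\chi^2)(x-y)$, so that $S_i=-a^{-1}\tan((x_i-y_i)/(2a))$. Given $x$, the variables $aS_i$ are independent, with mean $0$ and variance $1$. Differentiating $\bar h(x)=\int h(x,y)\chi^2(x-y)\,dy$ gives, in the weak sense,
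$$\nabla\bar h=\mathbb E[\nabla_xh\mid x]+\mathbb E[(h-\bar h)S\mid x].$$
To see that there is no boundary term, insert cutoffs $\varphi_j(x-y)$ that vary in a boundary layer of width $1/j$. Since $\chi$ vanishes linearly at the boundary, $\int\chi^2\|\nabla\varphi_j\|^2=O(1/j)$. By Cauchy–Schwarz, the term containing $\nabla\varphi_j$ tends to zero.

Bessel's inequality gives $\|\mathbb E[(h-\bar h)S\mid x]\|^2\le a^{-2}\mathrm{Var}(h\mid x)$. Hence $\mathbb E\|\nabla\bar h\|^2\le2\|A\psi\|^2$. If $\psi\perp\Psi$ then $\mathbb Eh=0$, and the Poincaré inequality for $\pi$ yields
$$\|\psi\|^2=\mathbb E\,\mathrm{Var}(h\mid x)+\mathrm{Var}_\pi\bar h\le(a^2+2C)\|A\psi\|^2.\qquad∎$$

## C Properties of the hard instances

*Proof of Lemma 17.* **Part 1.** We have $\|z\|^2/2\le\|z-c\|^2+\ell$ and $\tau\le1/2$. So $u_c\ge-1$ implies
$$\|z-c(s)\|^2\le4\tau^2\ell\,\big(14+\log(1/\tau)\big).\tag{9}$$
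The same holds for every curve $c^e$. On the support of $\omega_j$ with $j\ge1$, we have $\tau=1/(10\ell)$, and the right side is less than $1$. Only one coordinate of $c^e$ moves. The other $\ell-1$ coordinates are $\pm1$, so they equal the corresponding signs of $z$.

**Part 2.** By (9), $\|z\|=O(\sqrt\ell)$ on the support of every bump, including the one in $f_0$. Their first and second derivatives are therefore bounded by $\ell^{O(1)}$. By part 1, each point lies in the supports of at most eight edges. There are at most $NT2^{\ell+1}$ coefficients $\xi_{e,k}$, so with probability at least $0.99$ all of them are $O(\sqrt\ell)$. The bounds on $L$ and $\sigma$ follow.

**Part 3.** Define $\nu_0$ and $\nu_1$ by taking $s\sim\mathcal N(0,T^2)$, with $z\sim\mathcal N(0,I)$ under $\nu_0$ and $z\sim\mathcal N(c(s),\tau(s)^2I)$ under $\nu_1$. Then $e^{u_c}=e^{12\ell}\,d\nu_1/d\nu_0$. Put $\lambda=1/(1+e^{12\ell})$ and $\nu=\lambda\nu_0+(1-\lambda)\nu_1$. Since $(1+e^u)/2\le e^{\Phi(u)}\le1+e^u$,
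$$\tfrac12\le d\pi/d\nu\le2.\tag{10}$$
By the Holley–Stroock principle [30], it suffices to bound the Poincaré constant of $\nu$.

The Gaussian $\nu_0$ has constant $T^2$ [7]. Under $\nu_1$, the conditional law of $z$ has constant at most $1$. Its Fisher information in the parameter $s$ is $(\|c'\|^2+2\ell\tau'^2)/\tau^2=O(\ell^3)$. For $\bar h(s)=\mathbb E[h\mid s]$, Cauchy–Schwarz gives
$$|\bar h'|^2\le2\,\mathbb E[|\partial_sh|^2\mid s]+O(\ell^3)\,\mathrm{Var}(h\mid s).$$
Decomposing the variance as in Appendix B shows that $\nu_1$ has constant $O(\ell^3T^2)$.

We join the two parts through their overlap, as in [9]. The set $\{s\le-1,\ \|z\|^2\le2\ell\}$ has $\nu_0$-measure at least $0.4\cdot\frac12=\frac15$. On it, $u_c\ge12\ell-2(\sqrt2+1)^2\ell\ge0$, which means $\lambda\nu_0\le(1-\lambda)\nu_1$. Let $h_0,h_1$ be the means of $h$ under $\nu_0,\nu_1$, and put
$$\mathcal V=\lambda\,\mathrm{Var}_{\nu_0}h+(1-\lambda)\,\mathrm{Var}_{\nu_1}h.$$
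Integrating $(h_0-h_1)^2\le2(h-h_0)^2+2(h-h_1)^2$ over this set against $\lambda\nu_0$ gives $\lambda(h_0-h_1)^2\le10\,\mathcal V$. Hence
$$\mathrm{Var}_\nu h\le11\,\mathcal V\le O(\ell^3T^2)\,\mathbb E_\nu\|\nabla h\|^2.$$

The Gaussian $\mathcal N(0,T^2)\otimes\mathcal N(c_0,I/4)$ agrees with $\nu_1$ on $\{s\le-1\}$, which has measure at least $0.4$. By (10), its state has overlap at least $0.4\sqrt{(1-\lambda)/2}>1/4$ with $|\pi\rangle$.

**Part 4.** Under $\nu_1$, we have $\Pr[s\ge T/2]\ge0.308$. For such $s$, Markov's inequality gives $\Pr[\|z-c(s)\|\ge1]\le\ell\tau^2\le0.01$. By (10),
$$\pi(F)\ge\tfrac12(1-\lambda)\cdot0.308\cdot0.99\ge0.15.\qquad∎$$
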